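# An iteration method with frequency independent cost for elliptic problems whose coefficients oscillate with polynomial phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Dirichlet problem for $-\operatorname{div}(A_\epsilon\nabla u)=f$ in the unit cube, with data that depend periodically on finitely many polynomial phases of bounded degree and size $1/\epsilon$. The phases may be nonlinear and resonant, and may have stationary points. Khoromskij and Repin proved geometric convergence of an iteration generated by a simplified matrix $A_0$. We show that this iteration can be confined to explicit subspaces, with no loss in the contraction factor and with bounds for the dimension and the error that do not depend on the phases. For profiles that are Hölder continuous on boxes and phases of size at least one, accuracy $\delta$ in the energy norm costs $O(\delta^{-p})$ operations. For analytic profiles with piecewise analytic modulation, and phases that are sums of polynomials of one variable, it costs $O(|\ln\delta|^p)$ operations. Both counts refer to exact real arithmetic and are independent of $\epsilon$. The second result covers the coefficient $2+\sin(x^2/\epsilon)$, for which we prove that quantized tensor train approximations of a fixed small energy error need ranks of order at least $\epsilon^{-1/2}$.

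## 1. Introduction

In graded composites, curved laminates and deformed lattices, the local period of the structure changes from point to point. An iterative solver is fast for such media if three quantities stay bounded as the oscillations become finer: (a) the number of steps; (b) the number of unknowns needed to approach the exact solution; (c) the work spent on forming and applying the matrices. This paper bounds all three for two classes of coefficients with nonlinear phases.

Let $\Omega=(0,1)^d$, $d\ge1$. We seek $u_\epsilon\in H^1_0(\Omega)$ such that

$$
{\rm a}_\epsilon(u_\epsilon,w):=\int_\Omega A_\epsilon\nabla u_\epsilon\cdot\nabla\bar w\,dx=(f,w)\qquad\forall w\in H_0^1(\Omega). \tag{1.1}
$$

The real symmetric matrix $A_\epsilon$ and a simplified matrix $A_0$, with the form ${\rm a}_0$, satisfy

$$
\lambda_\ominus I\le A_\epsilon\le\lambda_\oplus I,\qquad \lambda_1A_0\le A_\epsilon\le\lambda_2A_0 \tag{1.2}
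$$

with positive constants, $\lambda_\ominus<\lambda_\oplus$. The energy norms are $\|\cdot\|_\epsilon$ and $\|\cdot\|_0$, and $\|\cdot\|$ is the $L^2$ norm. Oscillations enter through a real polynomial map $\Phi=(\Phi_1,\dots,\Phi_m)$ of degree at most $r$, whose largest coefficient plays the role of $1/\epsilon$.

Khoromskij and Repin [12, Theorem 2.1] settled (a): the iteration generated by ${\rm a}_0$ converges geometrically, at a rate determined by (1.2). Its finite element version converges to a Galerkin solution, so the mesh has to resolve $\epsilon$. They proposed to compress the unknowns in the quantized tensor train (QTT) format, which gives the cost $O(|\ln\epsilon|^p)$ if the ranks remain small. Their tests concern $d=1$ and coefficients $C+g(x)\sin(\omega x^l)$. For $l\ge2$ they had no rank bounds. The sequel [13] refines the contraction factor and treats several dimensions, at a cost almost linear in $1/\epsilon$ under low rank assumptions.

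For linear phases more is known. Matache, Babuška and Schwab [17] introduced oscillating shape functions for periodic media. Kazeev, Oseledets, Rakhuba and Schwab [11] obtained QTT rank bounds for analytic periodic coefficients with separated scales. Their analysis reaches $u_\epsilon$ through the homogenized limit, whose error is $O(\sqrt\epsilon)$ for one small scale. The QTT solvers [3, 10] are stable on very fine grids, but their cost depends on the ranks of the solution. The spectral methods [7, 8] apply to problems without boundary. For general coefficients, the local spaces of Babuška and Lipton [2] are small, but they are found by solving problems that resolve the oscillations. We know of no earlier bound, uniform in nonlinear phases, for the total cost of solving (1.1) with $d\ge2$.

Theorem 2.1 gives such bounds. The cost of accuracy $\delta$ is a power of $1/\delta$ for piecewise Hölder profiles and general polynomial phases of size at least one (class G). It is a power of $\ln(1/\delta)$ for piecewise analytic data and additively separated phases (class S). Neither bound contains $\epsilon$, and no rank, Diophantine or scale separation condition is imposed. Proposition 6.1 shows that the QTT format cannot achieve this, even for a coefficient from the family considered in [12].

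The difficulty is that the local frequencies $k\cdot\nabla\Phi(x)$, $k\in\mathbb Z^m$, vanish on sets that depend on $k$, so there is no single cell problem. We work with the iteration itself instead. We show that each step nearly preserves sums $\sum_k e^{ik\cdot\Phi}g_k$ with nonoscillating amplitudes $g_k$, and the contraction keeps the defects from accumulating. The idea of deducing approximability from Richardson iterates was used for tensor ranks in [14], and a related tracking of Fourier supports appears in [7]. Our spaces are of the partition of unity type [18].

Section 2 states the result. Sections 3 and 4 prove the error estimates, Section 5 counts operations, and Section 6 gives lower bounds.

## 2. The iteration method

### 2.1. Convergence

All function spaces are complex. Let $V\subset H^1_0(\Omega)$ be a closed subspace and $u_0\in V$. The method of [12] defines $u_{j+1}\in V$ by

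$$
{\rm a}_0(u_{j+1},w)={\rm a}_0(u_j,w)-\rho\big({\rm a}_\epsilon(u_j,w)-(f,w)\big)\qquad\forall w\in V. \tag{2.1}
$$

Its fixed point is the Galerkin solution $u_V$. The error operator is self-adjoint with respect to ${\rm a}_0$, with spectrum in $[1-\rho\lambda_2,1-\rho\lambda_1]$. For $0<\rho<2/\lambda_2$ its norm is therefore at most

$$
q:=\max\{|1-\rho\lambda_1|,\,|1-\rho\lambda_2|\}<1 .
$$

This factor is classical. With the best constants in (1.2), it does not exceed the factor in [12, Theorem 2.1]. The triangle inequality and the optimality of $u_V$ give

$$
\|u_j-u_\epsilon\|_0\le q^j\|u_0-u_\epsilon\|_0+2\lambda_1^{-1/2}\inf_{v\in V}\|v-u_\epsilon\|_\epsilon . \tag{2.2}
$$

Our task is to control the last term uniformly in $\Phi$.

### 2.2. Main assumptions

For $k\in\mathbb Z^m$ put $|k|=\max_l|k_l|$ and $\varphi_k=k\cdot\Phi$. For a polynomial $\varphi$, let $[\varphi]$ be the sum of the moduli of its coefficients, excluding the constant term. In degree at most $r$, this seminorm is equivalent to $\max_{\overline\Omega}|\nabla\varphi|$.

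**Class G (general phases).** Here $A_\epsilon=\mathcal A(\Phi(x))$ and $f=\mathcal F(\Phi(x))$, with $[\Phi_l]\ge1$ for every $l$. The profiles $\mathcal A(y)$ and $\mathcal F(y)$ are $2\pi$-periodic in each variable and bounded by $M$, and $\lambda_\ominus I\le\mathcal A\le\lambda_\oplus I$ everywhere. At most $M$ hyperplanes $y_l={\rm const}$ cut the period cube into open boxes, on each of which the profiles are Hölder continuous with exponent $\sigma$ and constant $M$.

The coordinates $x_s$ may be among the phases, so slow modulation is included. So are composites determined by the signs of $\sin\Phi_1,\dots,\sin\Phi_m$.

**Class S (separated phases).** Here $\Phi(x)=\Phi^1(x_1)+\dots+\Phi^d(x_d)$. Each axis carries a fixed partition into intervals. On each resulting box $J_1\times\dots\times J_d$,

$$
A_\epsilon=\sum_kA_k(x)e^{i\varphi_k},\qquad f=\sum_kf_k(x)e^{i\varphi_k},\qquad \sum_ke^{\sigma|k|}\big(\sup|A_k|+\sup|f_k|\big)\le M . \tag{2.3}
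$$

The amplitudes are holomorphic in the product of the discs concentric with $J_s$ of radii $|J_s|$, and the suprema are taken there.

Throughout, $c$ and $C$ denote positive constants depending only on $d,m,r,\sigma,M,\rho$, the constants in (1.2), and the partitions. **They never depend on the coefficients of $\Phi$.**

### 2.3. Discrete setting

Fix an integer $n\ge2$. In each class we define $V_n$ as the span of explicit functions $\psi_\mu$.

**Class G.** Let $Q_n\subset H_0^1(\Omega)$ be the space of continuous multilinear elements on the uniform grid of step $1/n$. The functions $\psi_\mu$ are

$$
(n+[\varphi_k])^{-1}e^{i\varphi_k}\chi,\qquad |k|\le n,
$$

where $\chi$ runs through the nodal basis of $Q_n$.

**Class S.** Fix a direction $s$ and put $\varphi^s_k(t)=k\cdot\Phi^s(t)$. A *node* of level $\ell$ is a pair $(t_0,h)$ with $h=2^{-\ell}$ and $t_0\in h\mathbb Z\cap[0,1]$. Its hat function is $\chi(t)=(1-|t-t_0|/h)_+$. The node is *regular* if $(t_0-4h,t_0+4h)$ lies in one interval of the partition and every $\varphi=\varphi_k^s$ with $|k|\le n$ satisfies

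$$
16h\sum_{l=2}^r\frac{|\varphi^{(l)}(t_0)|\,(4h)^{l-2}}{(l-2)!}\le|\varphi'(t_0)|. \tag{2.4}
$$

Start with the two hats of level zero. Level by level, replace each irregular hat of level below $n$ by its expansion in hats of the next level (with weights $\frac12,1,\frac12$). On $[0,1]$ we obtain

$$
1=\sum_\chi a_\chi\chi,\qquad0<a_\chi\le1, \tag{2.5}
$$

where each hat is regular or has level $n$.

Condition (2.4) is trivial for constant $\varphi$. It also holds if all complex zeros of $\varphi'$ are at distance at least $32rh$ from $t_0$. Indeed, the Taylor coefficients of $\varphi'(t_0+z)$ are then majorized by those of $|\varphi'(t_0)|(1+z/(32rh))^{r-1}$. Thus each level has at most $Cn^m$ irregular nodes, and (2.5) has at most $Cn^{m+1}$ terms.

With each regular hat in (2.5) we associate the functions and weights

$$
\theta_\mu(t)=h^{-1/2}\chi(t)\Big(\frac{t-t_0}h\Big)^le^{i\varphi^s_k(t)},\qquad \nu_\mu=\frac1h+|(\varphi_k^s)'(t_0)|,
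$$

for $0\le l\le n$ and $|k|\le n$. For an irregular hat with $0<t_0<1$ we keep only $l=0$, $k=0$. Boundary hats are omitted. This gives at most $Cn^{2m+2}$ functions, with $\|\theta_\mu\|\le1$ and $\|\theta_\mu'\|\le Cn\nu_\mu$. For $\mu=(\mu_1,\dots,\mu_d)$ we set

$$
\psi_\mu=\nu_\mu^{-1}\,\theta_{\mu_1}(x_1)\cdots\theta_{\mu_d}(x_d),\qquad\nu_\mu^2=\nu_{\mu_1}^2+\dots+\nu_{\mu_d}^2 .
$$

An *operation* means an exact real arithmetic operation, a comparison, a square root, an evaluation of $e^{it}$, or the reading of one input value. The input consists of the coefficients of $\Phi$ and either point values of the profiles (class G) or Taylor coefficients of the amplitudes (class S).

**Theorem 2.1.** *Let (1.2) hold, let $0<\rho<2/\lambda_2$, and let the data belong to class G or S. For every $n\ge2$ and $u_0\in V_n$, the iteration (2.1) in $V=V_n$ satisfies*

$$
\|u_j-u_\epsilon\|_0\le q^j\|u_0-u_\epsilon\|_0+C\delta_n,\qquad j=0,1,\dots \tag{2.6}
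$$

*Suppose in addition that $A_0$ belongs to the same class with the same $\Phi$ (for example, that it is constant). Then, for $0<\delta<1/3$, the stabilized form (5.1) of the iteration produces $v$ with $\|v-u_\epsilon\|_0\le\delta$. The bounds are as follows, and the cost includes the construction of the space and the matrices.*

| class | $\dim V_n$ at most | $\delta_n$ | operations at most |
|---|---|---|---|
| G | $Cn^{d+m}$ | $n^{-c}$ | $C\delta^{-C}$ |
| S | $Cn^{2d(m+1)}$ | $e^{-cn/\ln n}$ | $C(\ln\frac1\delta)^{6d(m+1)+2}$ |

The functions $\psi_\mu$ may be nearly or exactly linearly dependent. As is usual for redundant systems [1], we regularize, by means of a matrix $\mathbb D\ge\vartheta_nI$. In class G take $\mathbb D=\vartheta_nI$ with $\vartheta_n=n^{-d-6}$.

In class S, let $\mathbb M_s$ and $\mathbb K_s$ be the Gram matrices of $\theta_\mu$ and $\theta'_\mu$ in direction $s$. Put $\mathbb M_s^\tau=\mathbb M_s+\tau^2I$, $\mathbb K_s^\tau=\mathbb K_s+\tau^2\operatorname{diag}(\nu_\mu^2)$, and

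$$
\mathbb G^\tau=\mathbb M_1^\tau\otimes\dots\otimes\mathbb M_d^\tau+\sum_{s=1}^d\mathbb M_1^\tau\otimes\dots\otimes\mathbb K_s^\tau\otimes\dots\otimes\mathbb M_d^\tau . \tag{2.7}
$$

With $\tau=4^{-n}$, take $\mathbb D=\operatorname{diag}(\nu_\mu^{-1})(\mathbb G^\tau-\mathbb G^0)\operatorname{diag}(\nu_\mu^{-1})$. Expanding the products shows that $\vartheta_n=\tau^{2d}$ is admissible.

In the next two sections we prove

$$
\min_{\mathbf v}\mathcal J(\mathbf v)\le C\delta_n^2,\qquad \mathcal J(\mathbf v):=\Big\|\sum_\mu v_\mu\psi_\mu-u_\epsilon\Big\|_\epsilon^2+(\mathbb D\mathbf v,\mathbf v). \tag{2.8}
$$

By (2.2), this implies (2.6). Since $\mathcal J(0)\le C$, we may assume that $n$ is large.

## 3. Error control: general phases

In this section $\|\cdot\|_4$ is the $L^4$ norm.

### 3.1. Polynomial phases

The Remez inequality [4] states that a nonzero polynomial $g$ of degree at most $r$ satisfies
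$$\operatorname{meas}\{x\in\Omega:|g|\le\eta\max_{\overline\Omega}|g|\}\le C\eta^{1/r}.$$
Applying it to the largest partial derivative of a nonconstant phase $\varphi$, we get

$$
\operatorname{meas}\{x\in\Omega:|\nabla\varphi|\le\eta[\varphi]\}\le C\eta^{1/r}. \tag{3.1}
$$

For $0<\eta\le1$ and $\Theta(t)=\min\{1,(t-1)_+\}$, define the cutoff

$$
\zeta_\eta=\Theta\Big(\frac{|\nabla\varphi|}{\eta[\varphi]}\Big)\,\Theta\Big(\frac{\operatorname{dist}(x,\partial\Omega)}\eta\Big).
$$

Then $|\nabla\zeta_\eta|\le C/\eta$, $\operatorname{meas}\{\zeta_\eta\ne1\}\le C\eta^{1/r}$, and $|\nabla\varphi|\ge\eta[\varphi]$ on the support. One integration by parts bounds $|\int\zeta_\eta ge^{i\varphi}|$ by $C\eta^{-2}[\varphi]^{-1}\|g\|_{C^1}$. Taking $\eta=[\varphi]^{-1/3}$ gives

$$
\Big|\int_\Omega ge^{i\varphi}dx\Big|\le C[\varphi]^{-1/(3r)}\|g\|_{C^1}\qquad\text{if }[\varphi]\ge1. \tag{3.2}
$$

Let $\mathcal A^K$ and $\mathcal F^K$ be the product Fejér means of degree $K$. The matrix $\mathcal A^K$ has the same ellipticity bounds as $\mathcal A$. Put $\eta=K^{-1/2}$. At distance more than $\eta$ from the faces of the boxes, the means differ from the profiles by at most $C(\eta^\sigma+(K\eta)^{-1})$.

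It remains to bound the measure of the set where $\Phi_l(x)$ is within $\eta$ of a given value modulo $2\pi$. Majorize the indicator of that arc by a triangle function with Fourier coefficients $O(\min\{\eta,\eta^{-1}j^{-2}\})$, and apply (3.2) to $j\Phi_l$, $j\ne0$. The measure is at most $C\eta^{1/(3r)}$. Hence

$$
\|A_\epsilon-\mathcal A^K(\Phi)\|_4+\|f-\mathcal F^K(\Phi)\|_4\le CK^{-c}. \tag{3.3}
$$

### 3.2. Slow and fast phases

Let $P$ be the orthogonal projector of $L^2(\Omega)^d$ onto $\nabla H_0^1(\Omega)$. It can be computed on the torus $\mathbb T=(\mathbb R/2\mathbb Z)^d$. Extend the $s$-th component of the field evenly in $x_s$ and oddly in the other variables, apply the Fourier multiplier $\xi\xi^\top/|\xi|^2$ (zero at $\xi=0$), and restrict to $\Omega$. The periodic Riesz transforms are bounded in $L^4$, and so is $P$. By the Marcinkiewicz–Zygmund theorem, it is also bounded on $\ell^2$-valued $L^4$ functions (see [6] for both facts).

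For a function on $\Omega$, extended **by zero** to $\mathbb T$, and for $0<h<1$, put

$$
\omega_h(g)=\sup_{|x'|\le h}\|g(\cdot+x')-g\|_{L^2(\mathbb T)}.
$$

Define $\omega_{h,4}$ in the same way with the $L^4$ norm. The reflected extension is a sum of $2^d$ copies of the zero extension, the multiplier commutes with shifts, and $\omega_{h,4}(1_\Omega)\le Ch^{1/4}$. Thus

$$
\omega_h(Pg)\le2^d\omega_h(g)+Ch^{1/4}\|g\|_4, \tag{3.4}
$$

also for $\ell^2$-valued $g$. Multiplication by a function $\mathsf m$ with $|\mathsf m|\le1$ increases $\omega_h(g)$ by at most $\omega_{h,4}(\mathsf m)\|g\|_4$.

For nonconstant $\varphi$, let $p_\varphi(x)$ be the orthogonal projector onto the line spanned by $\nabla\varphi(x)$. We have

$$
\omega_{h,4}(e^{\pm i\varphi})\le C(h^{1/4}+h[\varphi]),\qquad\omega_{h,4}(p_\varphi)\le Ch^{1/(8r)}. \tag{3.5}
$$

For the second bound, use (3.1) with $\eta=h^{1/2}$. Outside a set of measure $Ch^{1/(2r)}$, a shift changes $p_\varphi$ by at most $Ch^{1/2}$.

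The next lemma shows that $P$ acts on a fast wave as a pointwise projector. The proof uses a skew-symmetric potential, as in homogenization theory [9].

**Lemma 3.1.** *Let $[\varphi]>0$, $g\in L^4(\Omega)^d$ and $0<h<1$. There is $w\in H^1_0(\Omega)$ with $\|\nabla w\|\le Ch^{-2}[\varphi]^{-1}\|g\|$ such that both $P(e^{i\varphi}g)$ and $\nabla(e^{i\varphi}w)$ differ from $e^{i\varphi}p_\varphi g$ in $L^2$ by at most*

$$
C\omega_h(g)+C\big(h^{1/(4r)}+h^{-2}[\varphi]^{-1}\big)\|g\|_4 .
$$

*Proof.* Mollify $g$ at scale $h$ and multiply by $\zeta_h$. The result $\tilde g$ satisfies

$$
\|g-\tilde g\|\le\omega_h(g)+Ch^{1/(4r)}\|g\|_4,\qquad\|\tilde g\|+h\|\nabla\tilde g\|\le C\|g\|.
$$

With $\xi=\nabla\varphi$, put

$$
w=-i\,\frac{\xi\cdot\tilde g}{|\xi|^2},\qquad Z=-i\,\frac{\tilde g\otimes\xi-\xi\otimes\tilde g}{|\xi|^2}.
$$

Since $|\xi|\ge h[\varphi]$ on the support of $\tilde g$, we have $\|\nabla w\|+\|\nabla Z\|\le Ch^{-2}[\varphi]^{-1}\|g\|$. Moreover,

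$$
\nabla(e^{i\varphi}w)=e^{i\varphi}(p_\varphi\tilde g+\nabla w),\qquad\operatorname{div}(e^{i\varphi}Z)=e^{i\varphi}(\tilde g-p_\varphi\tilde g+\operatorname{div}Z).
$$

The projector $P$ fixes the first field. It annihilates the second, which is divergence free because $Z$ is skew-symmetric. Adding the identities and applying $P$ completes the proof. ∎

Phases of intermediate size can be avoided by a pigeonhole argument. A related count of the scales occupied by linear frequencies is used in [20].

**Lemma 3.2.** *Let $a\ge1$ and $Y\ge2$. There is $L$ with $Y\le L\le Y^{C(a,m)}$ such that each $k$ with $|k|\le Y$ satisfies either $[\varphi_k]\le L$ or $[\varphi_k]>L^a$.*

*Proof.* Put $\Gamma=m\cdot m!\,Y^m$, $L_0=1$ and $L_{l+1}=(\Gamma L_l)^a$. The subspaces
$$\mathcal Z_l=\operatorname{span}\{k:|k|\le Y,\ [\varphi_k]\le L_l\}\subset\mathbb R^m$$
increase, so $\mathcal Z_l=\mathcal Z_{l+1}$ for some $l\le m$. Take $L=\Gamma L_l$. If $|k|\le Y$ and $[\varphi_k]\le L^a$, then $k\in\mathcal Z_l$. By Cramer's rule, $k$ is a combination of at most $m$ of the integer generators of $\mathcal Z_l$, with coefficients of modulus at most $m!\,Y^m$. Hence $[\varphi_k]\le L$. ∎

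### 3.3. Iteration for the amplitudes

Let $T\ge2$. We construct an approximation with error $C/T$.

Put $B=I-A_\epsilon/\lambda_\oplus$, so that $|B|\le q_0:=1-\lambda_\ominus/\lambda_\oplus$. Let $F=\lambda_\oplus^{-1}\nabla(-\Delta)^{-1}f$, with Dirichlet conditions. The field $F$ is the image under $P$ of a bounded field, and its reflected extension is bounded in $H^1(\mathbb T)$. Thus $\|F\|_4\le C$ and $\omega_h(F)\le Ch^{1/4}$.

The iteration $z^0=0$, $z^{j+1}=P(Bz^j+F)$ converges to $\nabla u_\epsilon$ with the factor $q_0$. For some $N\le C\ln T$,

$$
\|z^N-\nabla u_\epsilon\|\le C/T,\qquad\|z^j\|_4\le C^N\le T^C\quad(j\le N).
$$

By (3.3), we can choose $K\le T^C$ so that
$$B^K:=I-\mathcal A^K(\Phi)/\lambda_\oplus=\sum_{|l|\le K}B_le^{i\varphi_l}$$
satisfies $\|(B-B^K)z^j\|\le1/T$ for $j\le N$. Here the $B_l$ are the constant Fourier coefficients of $I-\mathcal A^K/\lambda_\oplus$.

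Apply Lemma 3.2 with $a=16r+1$ and a number $Y\ge NK$ to be fixed below. Call $k$ *slow* if $[\varphi_k]\le L$ and *fast* otherwise, and put $h=L^{-8r}$. Starting from $g^0=0$, define

$$
G^j_k=\sum_lB_l\,g^j_{k-l}+\delta_{k0}F,\qquad
g_k^{j+1}=\begin{cases}e^{-i\varphi_k}P(e^{i\varphi_k}G_k^j),&k\text{ slow},\\ p_{\varphi_k}G^j_k,&k\text{ fast}.\end{cases}
$$

Only indices $|k|\le NK$ occur for $j\le N$, and there are at most $T^C$ of them. In all bounds of the form $T^C$ in this construction, the exponent is independent of $Y$ and $L$.

Convolution with $(B_l)$ has norm at most $q_0$ in $\ell^2$, because its symbol is $I-\mathcal A^K(y)/\lambda_\oplus$. It also commutes with shifts in $x$. Regard $g^j$ and $G^j$ as $\ell^2$-valued functions. Then $\|g^{j+1}\|_4\le C(\|g^j\|_4+1)$, so their $L^4$ norms are at most $T^C$.

By (3.5), every multiplier used in the recursion has $\omega_{h,4}\le C/L$. Together with (3.4), this gives $\omega_h(g^{j+1})\le C\omega_h(g^j)+T^C/L$. Therefore

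$$
\|g^j\|_4+\|G^j\|_4\le T^C,\qquad\omega_h(g^j)+\omega_h(G^j)\le T^C/L\qquad(j\le N). \tag{3.6}
$$

The fields $\tilde z^j=\sum_ke^{i\varphi_k}g_k^j$ satisfy

$$
z^{j+1}-\tilde z^{j+1}=PB^K(z^j-\tilde z^j)+P(B-B^K)z^j+\sum_{k\text{ fast}}\big(P(e^{i\varphi_k}G^j_k)-e^{i\varphi_k}p_{\varphi_k}G_k^j\big).
$$

For fast $k$ we have $h^{-2}[\varphi_k]^{-1}\le1/L$. By Lemma 3.1 and (3.6), the last sum has norm at most $T^C/L$. Since $|B^K|\le q_0$,

$$
\|\tilde z^N-\nabla u_\epsilon\|\le C/T+T^C/L. \tag{3.7}
$$

We now pass to a conforming function. The slow part of $\tilde z^N$ is a gradient $\nabla v$, with $v\in H_0^1(\Omega)$, $\|\nabla v\|\le T^C$ and $\omega_h(\nabla v)\le T^C/L$. Mollifying the odd extension of $v$ with a radial kernel gives $w_0\in H^2\cap H^1_0(\Omega)$ with

$$
\|\nabla(v-w_0)\|\le T^C/L,\qquad\|w_0\|_{H^2}\le T^C/h.
$$

By Lemma 3.1, each fast term of $\tilde z^N$ is within $T^C/L$ of some $\nabla(e^{i\varphi_k}w_k)$, where $\|\nabla w_k\|\le T^Ch^{-2}[\varphi_k]^{-1}$.

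The Ritz projection $\Pi_n$ onto $Q_n$ satisfies

$$
\|\nabla\Pi_nw\|\le\|\nabla w\|,\qquad\|w-\Pi_nw\|\le \frac Cn\|\nabla w\|,\qquad\|\nabla(w-\Pi_nw)\|\le \frac Cn\|w\|_{H^2}.
$$

Suppose that $n\ge L^a$. Then $\|\nabla(w_0-\Pi_nw_0)\|\le T^C/L$, and for fast $k$,

$$
\|\nabla(e^{i\varphi_k}(w_k-\Pi_nw_k))\|\le C\big(1+[\varphi_k]/n\big)\|\nabla w_k\|\le T^C/L .
$$

Hence $\Pi_nw_0+\sum_{k\text{ fast}}e^{i\varphi_k}\Pi_nw_k$ belongs to $V_n$ and approximates $u_\epsilon$ with an error of the form (3.7). The nodal values of $\Pi_nw$ have Euclidean norm at most $Cn^{d/2}\|\nabla w\|$. So the coefficient vector of this approximation satisfies $|\mathbf v|\le T^Cn^{1+d/2}$.

Now fix $Y$ as a power of $T$ so large that all the terms $T^C/L$ above are at most $1/T$, and the last factor $T^C$ is at most $L$. The error is then at most $C/T$, and $(\mathbb D\mathbf v,\mathbf v)\le n^{-2}$. Lemma 3.2 gives $L^a\le T^{C_1}$ with $C_1$ independent of $\Phi$. The choice $T=n^{1/C_1}$ is thus admissible, and we have proved the following.

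**Proposition 3.3.** *In class G, (2.8) holds with $\delta_n=n^{-c}$.*

## 4. Error control: separated phases

### 4.1. A problem in one variable

We fix a direction $s$, write $\varphi_k=\varphi_k^s$, and treat the remaining variables abstractly. Let $W\subset X$ be Hilbert spaces with a dense compact embedding and $\|\cdot\|_X\le\|\cdot\|_W$. Put

$$
H=W\times X,\qquad U=L^2(0,1;W)\cap H^1_0(0,1;X),\qquad Dv=(v,v'),\qquad\|v\|_U=\|Dv\|,
$$

where the last norm is that of $L^2(0,1;H)$. Let $v_*\in U$ solve

$$
\int_0^1(\mathsf A(t)Dv_*-\mathsf F(t),Dw)_H\,dt=0\qquad\forall w\in U. \tag{4.1}
$$

We assume that $\mathsf A(t)$ is self-adjoint, $0\le\mathsf A(t)\le C_0$, and $\int(\mathsf ADv,Dv)\,dt\ge c_0\|v\|_U^2$. On each interval $J$ of the partition, we assume $\mathsf A=\sum e^{i\varphi_k}\mathsf A_k$ and $\mathsf F=\sum e^{i\varphi_k}\mathsf F_k$. The amplitudes are holomorphic in the disc with diameter $J$, and
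$$\sum_k e^{\sigma|k|}(\sup\|\mathsf A_k\|+\sup\|\mathsf F_k\|)\le C_0.$$
The constants below may depend on $c_0$ and $C_0$, but not on $W$ and $X$.

For $g\in L^2(0,1;H)$, define $\mathcal Gg\in U$ by requiring $D\mathcal Gg$ to be the orthogonal projection of $g$ onto $DU$. Then $v_*$ is the fixed point of

$$
v\mapsto\mathcal G\big(Dv-C_0^{-1}(\mathsf ADv-\mathsf F)\big), \tag{4.2}
$$

which is a contraction with the factor $q_1=1-c_0/C_0$.

Choose an orthonormal basis of $X$ that is orthogonal in $W$. Let $\mathsf w$ be one of its elements and $b=\|\mathsf w\|_W$. Denote the corresponding components of $g$ and $\mathcal Gg$ by $(\alpha(t)\mathsf w/b,\beta(t)\mathsf w)$ and $v(t)\mathsf w$. Then $-v''+b^2v=b\alpha-\beta'$ and $v(0)=v(1)=0$. The functions $y_\pm=v\mp(v'-\beta)/b$ satisfy

$$
y_\pm'\pm by_\pm=\beta\pm\alpha,\qquad v=\tfrac12(y_++y_-),\qquad b\|y_\pm\|\le3\|(\alpha,\beta)\|, \tag{4.3}
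$$

and $v'=\beta+\frac b2(y_--y_+)$.

Short intervals carry little energy. The argument is a weighted version of that of Meyers [19].

**Lemma 4.1.** *Every interval $I\subset(0,1)$ satisfies $\|Dv_*\|_{L^2(I;H)}\le C|I|^c$.*

*Proof.* Extend $v,\alpha$ oddly and $\beta$ evenly, with period 2. The equations (4.3) then hold on $\mathbb R$, so

$$
by_\pm(t)=\int_0^\infty be^{-bt'}(\alpha\pm\beta)(t\mp t')\,dt' .
$$

Fix $t_*\in I$ and let $\Lambda(t)=\operatorname{dist}(t,\pm t_*+2\mathbb Z)^{-1/2}$. The mean of $\Lambda$ over any interval with endpoint $t$ is at most $C\Lambda(t)$. The exponential kernel is a mixture of such means. By the Cauchy–Schwarz inequality and Fubini's theorem, the convolution is bounded in the $L^2$ norm with weight $\Lambda$, uniformly in $b$. Summing over the basis shows that $D\mathcal G$ is bounded in this norm.

Let $v^j$ be the iterates of (4.2) started from zero. The weighted norm of $Dv^j$ is at most $C^j$, whence $\|Dv_*\|_{L^2(I;H)}\le Cq_1^j+|I|^{1/4}C^j$. Take $j$ to be the integer part of a small multiple of $\ln(1/|I|)$. ∎

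### 4.2. Structure of the solution near a regular node

Fix a regular node $(t_0,h)$, and let $I_R=(t_0-R,t_0+R)$ for $R\le4h$. For $g(z)=\sum g_l(z-t_0)^l$ with values in a Hilbert space, we use the Hardy norm

$$
|g|_R^2=2\pi\sum_lR^{2l+1}\|g_l\|^2,
$$

which is the $L^2$ norm on the circle $|z-t_0|=R$. Cauchy's formula gives $\|g(z)\|\le(\eta h)^{-1/2}|g|_R$ for $|z-t_0|\le R-\eta h$. The Fejér–Riesz inequality gives $\|g\|_{L^2(I_R)}\le|g|_R$.

The next lemma solves the amplitude equation known from Levin's quadrature method [15], uniformly in the damping and the frequency. Below, $\eta>0$ and $2h\le R-3\eta h$.

**Lemma 4.2.** *Let $\varphi$ satisfy (2.4), let $b>0$, and put $\kappa=\pm b+i\varphi'(t_0)$. For scalar $g$ with $|g|_R<\infty$, the equation $y'+(\pm b+i\varphi')y=g$ has a holomorphic solution with*

$$
|\kappa|\,|y|_{R-2\eta h}+|y'|_{R-2\eta h}\le C\eta^{-3/2}|g|_R .
$$

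*Proof.* Put $\Psi(z)=\pm bz+i\varphi(z)$. For $|z-t_0|\le4h$, (2.4) gives $|\Psi''|\le|\kappa|/(16h)$ and $|\Psi'-\kappa|\le|\kappa|/4$. Hence $\Psi'\ne0$ and $\operatorname{Re}(1+(z-t_0)\Psi''/\Psi')\ge2/3$. By the classical convexity criterion [5, §2.5], positivity of this expression implies that $\Psi$ maps each concentric disc injectively onto a convex set.

Let $z_0$ minimize $\operatorname{Re}\Psi$ on the closed disc $\mathcal B$ of radius $R-\eta h$, and set

$$
y(z)=\int_{z_0}^ze^{\Psi(t)-\Psi(z)}g(t)\,dt .
$$

If $|z-t_0|\le R-2\eta h$, then $z-\eta h\bar\kappa/|\kappa|\in\mathcal B$. Comparison with this point, and the bound on $\Psi'$, give

$$
\operatorname{Re}(\Psi(z)-\Psi(z_0))\ge\tfrac34\eta h|\kappa|,\qquad|\Psi(z)-\Psi(z_0)|\le10h|\kappa| .
$$

Integrate along the preimage of the segment $[\Psi(z_0),\Psi(z)]$, which lies in $\mathcal B$ by convexity. This yields $|y(z)|\le18(\eta|\kappa|)^{-1}\sup_{\mathcal B}|g|$. The equation bounds $y'$, and Cauchy's estimate for $\sup_{\mathcal B}|g|$ completes the proof. ∎

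For holomorphic $W$-valued $v$, put

$$
\langle v\rangle_{k,R}=|v|_{R,W}+|v'|_{R,X}+|\varphi_k'(t_0)|\,|v|_{R,X}.
$$

If $|k|\le n$, then $D(e^{i\varphi_k}v)=e^{i\varphi_k}g$ with $|g|_R\le2\langle v\rangle_{k,R}$.

**Lemma 4.3.** *Let $g\in L^2(0,1;H)$ coincide on $I_R$ with $\sum_{|k|\le n}e^{i\varphi_k}g_k$, and put $R'=R-3\eta h$. Then $\mathcal Gg=\sum_{|k|\le n}e^{i\varphi_k}v_k$ on $I_{R'}$, with*

$$
\sum_ke^{\sigma|k|}\langle v_k\rangle_{k,R'}\le C\eta^{-2}\Big(\|g\|+\sum_ke^{\sigma|k|}|g_k|_R\Big).
$$

*Proof.* Fix a basis element, and let $(\alpha_k,\beta_k)$ be the components of $g_k$. Apply Lemma 4.2 to $\beta_k\pm\alpha_k$ to obtain $y_{\pm,k}$. By (4.3), on $I_{R-2\eta h}$,

$$
y_\pm=\sum_ke^{i\varphi_k}y_{\pm,k}+\tilde y_\pm,\qquad\tilde y_\pm={\rm const}\cdot e^{\mp bt},
$$

and

$$
b\|\tilde y_\pm\|_{L^2(I_{R-2\eta h})}\le3\|(\alpha,\beta)\|+C\eta^{-3/2}\sum_k|(\alpha_k,\beta_k)|_R .
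$$

On the disc of radius $R'$, the maximum of $|\tilde y_\pm|$ is attained at a real endpoint. On the adjacent outer interval of length $\eta h$, the modulus is at least this maximum. Hence

$$
b|\tilde y_\pm|_{R'}+|\tilde y_\pm'|_{R'}\le C\eta^{-1/2}\,b\|\tilde y_\pm\|_{L^2(I_{R-2\eta h})}.
$$

Add $\tilde y_\pm$ to the amplitude with $k=0$, whose phase is zero. Taking $\ell^2$ norms over the basis and using Minkowski's inequality gives the claim. ∎

We now run (4.2) for $N=\lfloor c_1n/\ln n\rfloor$ steps on shrinking discs, as in proofs of the Cauchy–Kovalevskaya theorem. Put $\eta=1/(2N)$, $R_j=4h-3j\eta h$ and $v^0=0$. Suppose that $v^j\in U$ equals $\sum_{|k|\le n}e^{i\varphi_k}v^j_k$ on $I_{R_j}$, and put

$$
\Sigma_j=1+\|v^j\|_U+\sum_ke^{\sigma|k|}\langle v_k^j\rangle_{k,R_j}.
$$

The argument of $\mathcal G$ in (4.2) has norm at most $C\Sigma_j$. On $I_{R_j}$ it equals $\sum_{k\in\mathbb Z^m}e^{i\varphi_k}g_k$, with $\sum e^{\sigma|k|}|g_k|_{R_j}\le C\Sigma_j$. Delete the terms with $|k|>n$, on $I_{R_j}$ only, and apply $\mathcal G$ to obtain $v^{j+1}$. Lemma 4.3 and the contraction property give

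$$
\Sigma_{j+1}\le CN^2\Sigma_j,\qquad\|v^{j+1}-v_*\|_U\le q_1\|v^j-v_*\|_U+Ce^{-\sigma n}\Sigma_j .
$$

For small $c_1$ and large $n$, all the $\Sigma_j$ are at most $(CN^2)^N\le\min\{e^{\sigma n/2},2^{n/2}\}$. Thus $\|v^N-v_*\|_U\le Ce^{-cn/\ln n}$.

Let $p_k$ be the Taylor polynomial of $v^N_k$ of degree $n$. Since $R_N\ge2h$, we have $\langle v_k^N-p_k\rangle_{k,h}\le2^{-n}\langle v_k^N\rangle_{k,R_N}$. Hence $p=\sum e^{i\varphi_k}p_k$ satisfies

$$
\|D(v_*-p)\|_{L^2(I_h;H)}\le Ce^{-cn/\ln n}. \tag{4.4}
$$

Add to $p_0$ the mean of $v_*-p$ over $I_h$. This preserves (4.4), and Poincaré's inequality now gives $\|\chi(v_*-p)\|_U\le Ce^{-cn/\ln n}$. Moreover, $\chi p=\sum\theta_\mu w_\mu$, where the $w_\mu$ are the Taylor coefficients of the $p_k$ multiplied by $h^{l+1/2}$. Since $\Sigma_N\le2^{n/2}$ and $h^{-1}\le2^n$,

$$
\|w_\mu\|_W+\nu_\mu\|w_\mu\|_X\le C2^{3n/2}. \tag{4.5}
$$

An irregular hat in (2.5) has level $n$. For it, let $p$ be the mean of $v_*$ over its support, or zero for a boundary hat. Lemma 4.1 and the Poincaré or Friedrichs inequality give $\|\chi(v_*-p)\|_U\le C2^{-cn}$, and (4.5) holds again.

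Finally, sum over (2.5). The number of terms is polynomial in $n$ and is absorbed by decreasing $c$. We obtain the following.

**Lemma 4.4.** *There are $w_\mu\in W$ satisfying (4.5) and $\|v_*-\sum_\mu\theta_\mu w_\mu\|_U\le Ce^{-cn/\ln n}$.*

### 4.3. Passage to $d$ variables

We discretize one direction at a time. For $0\le s\le d$, let $U_s$ consist of the families $v=(v_{\mu_1\dots\mu_s})$ of functions in $H_0^1((0,1)^{d-s})$, or of numbers if $s=d$. Put

$$
\mathcal Ev=\sum\theta_{\mu_1}(x_1)\cdots\theta_{\mu_s}(x_s)\,v_{\mu_1\dots\mu_s}(x_{s+1},\dots,x_d).
$$

Define $\|v\|^2_{(s)}$ by (2.7), replacing $\mathbb M_l^\tau$ and $\mathbb K_l^\tau$ for $l>s$ by the forms $\int v\bar w\,dx_l$ and $\int\partial_lv\,\partial_l\bar w\,dx_l$. The form $\pi_s(v)=\|v\|_{(s)}^2-\|\mathcal Ev\|_{H^1}^2$ is nonnegative. Let

$$
\mathcal J_s(v)=\|\mathcal Ev-u_\epsilon\|_\epsilon^2+\pi_s(v).
$$

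Then $\min\mathcal J_0=0$ and, after rescaling the coefficients by $\nu_\mu$, $\min\mathcal J_d=\min\mathcal J$.

We claim that minimizing $\mathcal J_{s-1}$ is a problem (4.1) in $t=x_s$. Let the squared norm of $X$ be the product of the mass forms over $l\ne s$. Obtain that of $W$ by adding the terms with one stiffness form in a direction $l\ne s$. For $d=1$, take $W=X=\mathbb C$. Then $U=U_{s-1}$ isometrically, and $W\subset X$ is dense and compact.

At fixed $t$, the map $Dv(t)\mapsto(\mathcal Ev,\nabla\mathcal Ev)$ is a contraction from $H$ into $L^2$ of the cross-section, independent of $t$. The form $\pi_{s-1}$ contributes to $\mathsf A(t)$ a constant operator between $0$ and $I$. Since the phases are separated, $e^{ik\cdot\Phi}$ is the product of $e^{i\varphi_k^s(t)}$ and a factor of modulus one that does not depend on $t$. Thus (2.3) yields the required expansions of $\mathsf A$ and $\mathsf F$. Coercivity follows from (1.2) and Friedrichs' inequality. This proves the claim, with $c_0$ and $C_0$ independent of $n$ and $\Phi$.

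Lemma 4.4 gives $w=(w_\mu)\in U_s$. With $v=\sum\theta_\mu w_\mu\in U_{s-1}$, the definition of the norms and (4.5) yield

$$
\begin{aligned}
\mathcal J_s(w)&=\mathcal J_{s-1}(v)+\tau^2\sum_\mu\big(\|w_\mu\|_W^2+\nu_\mu^2\|w_\mu\|_X^2\big)\\
&\le\min\mathcal J_{s-1}+C\|v-v_*\|_U^2+Cn^{2m+2}2^{-n}.
\end{aligned}
$$

Using this for $s=1,\dots,d$ proves the following.

**Proposition 4.5.** *In class S, (2.8) holds with $\delta_n=e^{-cn/\ln n}$.*

## 5. Iterative solver with frequency independent complexity

### 5.1. The matrix iteration

Let $\mathbb A_\epsilon$, $\mathbb A_0$ and $\mathbf f$ represent ${\rm a}_\epsilon$, ${\rm a}_0$ and $f$ on the family $\psi_\mu$, and let $\mathcal N$ be the size of this family. Put $\widehat{\mathbb A}_\epsilon=\mathbb A_\epsilon+\mathbb D$ and $\widehat{\mathbb A}_0=\mathbb A_0+\lambda_1^{-1}\mathbb D$. The stabilized iteration is

$$
\widehat{\mathbb A}_0(\mathbf v_{j+1}-\mathbf v_j)=-\rho(\widehat{\mathbb A}_\epsilon\mathbf v_j-\mathbf f),\qquad\mathbf v_0=0. \tag{5.1}
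$$

Since $\lambda_1\widehat{\mathbb A}_0\le\widehat{\mathbb A}_\epsilon\le\lambda_2\widehat{\mathbb A}_0$, it converges with the factor $q$ to the minimizer $\mathbf v_*$ of $\mathcal J$. Also,

$$
\mathcal J(\mathbf v)=\mathcal J(\mathbf v_*)+(\widehat{\mathbb A}_\epsilon(\mathbf v-\mathbf v_*),\mathbf v-\mathbf v_*).
$$

Suppose that all entries are computed with error at most $\delta_n\vartheta_n/\mathcal N$, keeping the matrices Hermitian. Since $\mathbb D\ge\vartheta_nI$, both quadratic forms change by factors $1+O(\delta_n)$, and $\mathbf f$ changes by $O(\delta_n)$ in the dual norm. The fixed point then moves by $O(\delta_n)$ in the energy norm, and the contraction factor is at most $q+C\delta_n$.

By (2.8), for large $n$ the error is at most $C\delta_n$ after $O(\ln(1/\delta_n))$ steps. One factorization of $\widehat{\mathbb A}_0$ costs $O(\mathcal N^3)$ operations, and each step costs $O(\mathcal N^2)$. As in [12], the matrix of the oscillating operator is only multiplied by vectors.

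### 5.2. Computation of the system matrices

**Class G.** The required tolerance is $n^{-C}$, and $|\psi_\mu|+|\nabla\psi_\mu|\le C$. By (3.3), we may replace the profiles by Fejér means of degree $n^C$. Riemann sums give their Fourier coefficients accurately enough in $n^C$ operations.

After rescaling each grid cell to $\Omega$, we are left with $n^C$ integrals $\int_\Omega ge^{i\varphi}$, where $g$ is a polynomial with $\|g\|_{C^1}\le C$. Let $T$ be a sufficiently large fixed power of $n$. If $[\varphi]\ge T$, the integral is negligible by (3.2). Otherwise a Riemann sum with step $T^{-2}$ has error $O(1/T)$. The total cost is $n^C$, and $n\le C\delta^{-C}$ suffices.

**Class S.** The required tolerance is $e^{-Cn}$. Truncate (2.3) to $|k|\le Cn$ and to Taylor degree $Cn$ in each variable. Each entry, including those of $\mathbb D$, becomes a sum of at most $Cn^{m+d}$ products of one-dimensional integrals. At most $Cn^{5m+5}$ different integrals occur. Divide each differentiated $\theta_\mu$ by its weight and rescale the interval. The integrals then take the form

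$$
\int_0^1ge^{i\varphi}dt,\qquad\deg g\le Cn,\qquad\max_{[0,1]}|g|\le e^{Cn},\qquad\deg\varphi\le r .
$$

By Bernstein's inequality, a bound $|g|\le e^{Cn}$ also holds at complex distance at most 2 from $[0,1]$. We show that each integral costs $O(n^3)$ operations.

Let $l$ be a large multiple of $n$. Bisect $[0,1]$ until (2.4) holds, with $t_0$ the midpoint and $h$ the half-length, or until depth $l$ is reached. Only $O(1)$ intervals fail on each level, and those that fail at depth $l$ are negligible. Rescale each of the other $O(n)$ intervals to $[-1,1]$ and put $\gamma=\varphi'(0)$. Then $|\varphi'-\gamma|\le|\gamma|/4$ for $|z|\le4$.

If $|\gamma|\le4l$, the integrand is bounded by $e^{Cn+20l}$ in this disc. It suffices to integrate its Taylor polynomial of degree $O(n)$, which costs $O(n^2)$ operations.

If $|\gamma|>4l$, put $g_0=g$ and $g_{j+1}=-(g_j/(i\varphi'))'$. Then

$$
\int_{-1}^1ge^{i\varphi}dt=\sum_{j<l}\frac{g_je^{i\varphi}}{i\varphi'}\bigg|_{-1}^1+\int_{-1}^1g_le^{i\varphi}dt .
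$$

Cauchy's estimates on discs shrinking by $1/l$ give $|g_l|\le3^{-l}e^{Cn}$ on $[-1,1]$, so the last integral is negligible. The boundary terms are found from Taylor expansions of order $l$ at $\pm1$. This takes $O(n^2)$ operations, because $\varphi'$ has bounded degree.

The integrals therefore cost $O(n^{5m+8})$ in total, and the construction of (2.5) costs less. Since $\mathcal N\le Cn^{2d(m+1)}$, the whole method takes at most $Cn^{6d(m+1)+1}$ operations. Accuracy $\delta$ is reached with $n\le C\ln(1/\delta)\ln(2+\ln(1/\delta))$. This completes the proof of Theorem 2.1. ∎

## 6. Problem classes and comments

### 6.1. Comparison with the QTT format

The periodic, modulated and "exotic" coefficients $C+g(x)\sin(\omega x^l)$ of [12, §5.1] belong to class S, provided they are uniformly positive and $g$ is piecewise analytic. Theorem 2.1 then applies uniformly in $\omega$. We show that small QTT ranks cannot be assumed for this family.

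**Proposition 6.1.** *Let $d=1$, $A_\epsilon=2+\sin(\omega x^2)$ and $f=1$. There are absolute constants $c,\omega_0>0$ with the following property for $\omega\ge\omega_0$. Let $v\in H_0^1(0,1)$ be piecewise linear on a uniform grid with $2^L$ interior nodes, and let $\|v'-u_\epsilon'\|\le c$. Then the nodal vector of $v$ has maximal QTT rank $R\ge c\sqrt\omega$.*

*Proof.* Choose $h$ with $\pi\le\omega h^2<4\pi$, equal to the grid step times $2^l$ for some $l\in\mathbb Z$. Let $J=\lfloor1/(2h)\rfloor$. The functions $v_j(t)=v'(jh+t)$, $0\le j<J$, span a subspace of $L^2(0,h)$ of dimension at most $R+1$. Indeed, for $l\le0$ they are constants. For $l>0$, $v_j$ depends linearly on $v(jh)$ and on one column of an unfolding matrix of rank at most $R$. Let $\Pi$ be the orthogonal projector onto this subspace.

Put $w_j(t)=e^{i\omega(jh+t)^2}$. Up to unimodular constants and the common factor $e^{i\omega t^2}$, these are the harmonics $e^{2i\omega hjt}$, with common period $\pi/(\omega h)\le h$. Hence $\|\sum c_jw_j\|^2\le2h\sum|c_j|^2$. By duality, $\sum_j\|\Pi w_j\|^2\le2h(R+1)$, and so

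$$
\Big|\int_0^{Jh}v'e^{-i\omega x^2}dx\Big|=\Big|\sum_j(v_j,\Pi w_j)\Big|\le\|v'\|\sqrt{2h(R+1)} .
$$

On the other hand, $u_\epsilon'=(c_\omega-x)/A_\epsilon$ with a constant $c_\omega$. Expand $1/(2+\sin y)=\sum\hat a_ke^{iky}$ and use (3.2). As $\omega\to\infty$, we find $c_\omega\to1/2$ and

$$
\int_0^{Jh}u_\epsilon'e^{-i\omega x^2}dx\to\hat a_1/8 .
$$

Here $\hat a_1\ne0$, since $\sin y/(2+\sin y)$ has negative mean. For small $c$ and large $\omega$, it follows that $h(R+1)$ is bounded below by a positive constant. ∎

The order $\sqrt\omega$ agrees with Lindsey's upper bound for the QTT ranks of bandlimited functions [16].

### 6.2. Comments on the bounds

For spaces determined by $\Phi$, the algebraic and polylogarithmic types of growth in Theorem 2.1 cannot be avoided. Take $d=1$, $f=1$ and $1/A_\epsilon=1+\beta\cos2\pi jx$, with $0<\beta\le1/2$. The derivative of the solution is $\frac12-x+\beta g_j$, where $g_j=(\frac12-x)\cos2\pi jx$. These functions satisfy $\|g_j\|^2\ge1/24$ and $\sum_j|(g,g_j)|^2\le\|g\|^2$ for all $g$.

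By the projection argument just used, a space that approximates $Y$ of these solutions, and the one with $A_\epsilon=1$, within $c\beta$ has dimension at least $cY$. For suitable fixed class constants, this gives two lower bounds.

- In class G, take $\Phi=2\pi x$, $1\le j\le Y$ and $\beta=Y^{-\sigma}/2$. The dimension is at least $c\delta^{-1/\sigma}$.
- In class S, take $\Phi=2\pi x(1,l,\dots,l^{m-1})$, $1\le j<l^m$ and $\beta=e^{-\sigma l}/2$. The dimension is at least $c(\ln(1/\delta))^m$.

The exponents in Theorem 2.1 have not been optimized, and the constants depend on the contrast. In finite precision, the phases themselves require $O(\ln(1/\epsilon))$ additional digits, which our operation count does not measure. We do not know whether the polylogarithmic bound holds for analytic profiles without separation of the phases.
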